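# Limits of closed-loop solvability for delayed control problems: A Wiener–Pitt obstruction in the diffusion term

Claude

*Autonomous unpublished manuscript*

**Abstract:** Meng, Wang and Zhang constructed optimal feedback for delayed stochastic linear quadratic problems in which the control enters the diffusion term without delay. It is shown that this restriction cannot be removed altogether. The example is scalar, with constant coefficients and positive weights, and its control enters the diffusion through a fixed probability distribution of lags. For the Cantor distribution and for biased Bernoulli distributions, an optimal linear feedback with measure-valued gain exists below a critical horizon and does not exist above it. Above it, for a constant initial history, no locally bounded nonlinear feedback is optimal either. For $N$ pointwise lags of total weight one, the worst-case optimal gain is $e^{\Theta(N)}$ on every sufficiently long fixed horizon. Conversely, for general systems with bounded deterministic data and uniformly positive control weight, optimal feedback exists whenever the continuous part of the lag distribution has an absolutely continuous convolution power.

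## 1 Introduction

### 1.1 Delayed optimal control problems

Fix $T,\delta>0$, and let $W$ be a one-dimensional Brownian motion with augmented filtration $\mathbb F$. For a state $x\in\mathbb R^n$ and a control $u\in\mathbb R^m$, consider

$$
\begin{cases}
dx(t)=[\mathsf Ax+\mathsf Bu+b](t)\,dt+[\mathsf Cx+\mathsf Du+\sigma](t)\,dW(t),& t\in(0,T),\\
x=\xi,\quad u=\varsigma&\text{on }[-\delta,0],
\end{cases}\tag{1.1}
$$

$$
J(u)=\mathbb E\int_0^T\big[\,|(\mathsf Qx)(t)|^2+u(t)^\top R(t)u(t)\big]dt .\tag{1.2}
$$

Here

$$
(\mathsf Du)(t)=\int_{[0,t+\delta]}D(t,\theta)\,u(t-\theta)\,\rho(d\theta),
$$

where $D$ is a bounded Borel matrix function. The finite positive measure $\rho$ is called the *lag measure*. The operators $\mathsf A,\mathsf B,\mathsf C,\mathsf Q$ have the same form, each with its own arbitrary finite measure.

**Problem (P).** Minimize (1.2) subject to (1.1) over $u\in L^2_{\mathbb F}(0,T;\mathbb R^m)$.

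The optimal pair is denoted by $(x^*,u^*)$. Our lower bounds concern the following scalar instance, where $q>0$ and $\rho$ is a probability measure on $[0,\delta]$.

**Problem (E).** Minimize $\mathbb E\int_0^T[qx(t)^2+u(t)^2]dt$ subject to

$$
dx(t)=\Big[x(t-\delta)+\int_{[0,\delta]}u(t-\theta)\,\rho(d\theta)\Big]dW(t).\tag{1.3}
$$

### 1.2 Motivations

**I.** Deterministic linear quadratic (LQ) theory admits very general delays in state and control [3]. In the stochastic theory, a pointwise control delay in the diffusion is treated in [7, 16]. Meng, Wang and Zhang [10], building on the Volterra theory of Hamaguchi and Wang [5], allow time-varying coefficients, pointwise and distributed delays in the drift, delays in the cost, and state delays in the diffusion. For bounded deterministic data, their problem is an instance of Problem (P), up to an additive constant, with $\rho$ the Dirac mass $\boldsymbol\delta_0$.

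They note that a delayed control in the diffusion is outside their framework, and that work of Meng, Shi, Zhang and Zhao admits a distributed one under other restrictions [10, Remarks 3.4 and 4.6]. Li and Shi [8] have since proved a maximum principle that includes such delays.

**(Q1)** *For which lag measures does the closed-loop theorem of [10] remain true?*

**II.** With deterministic coefficients, uniform convexity implies the existence of optimal feedback, both for differential equations [14] and for Volterra equations [5]. The counterexamples in [14] and [9] rely, respectively, on a loss of uniform convexity and on random coefficients.

**(Q2)** *Can feedback fail for a time-invariant system with positive weights? If so, from which horizon on, and does nonlinear feedback help?*

**III.** An existence theorem says nothing about how strongly the feedback amplifies errors in the recorded state.

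**(Q3)** *For pointwise delays, is the optimal gain controlled by the size of the coefficients?*

### 1.3 Contributions and novelties

- For a class of singular lag measures that includes the Cantor measure, we identify the horizon at which Problem (E) ceases to be closed-loop solvable (Theorem 3.5). Beyond it, for a constant initial history, the optimal control is unbounded before the state leaves any prescribed neighbourhood of its initial value. This answers (Q2).

- If $q(T-\delta)>1$, the worst-case optimal gain in Problem (E) with $N$ pointwise lags lies between two growing exponentials of $N$ (Theorem 3.8). Commensurate lags suffice for the lower bound. So the answer to (Q3) is no.

- Under Assumption (A) below, Problem (P) is closed-loop solvable if the continuous part of $\rho$ has an absolutely continuous convolution power (Theorem 3.3). Together with Theorem 3.5, this settles (Q1) for lags with independent, identically distributed binary digits. The only such laws that work on every horizon are no delay, the uniformly distributed delay, and the pointwise delay $\delta$ (Corollary 4.2).

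Several ideas come from earlier work. Wiener and Pitt [15] found measures that have no inverse measure although their Fourier transforms stay away from zero. Mutual singularity of convolution powers is the classical source of this phenomenon; see Brown and Moran [2] for Bernoulli measures. Its quantitative form is Nikolski's invisible spectrum [11]. The connection between optimal feedback and spectral factorization is developed by Staffans [13]. Proposition 2.4 is a uniform version of Wiener-type lemmas in [1, 6]. Moving multiplicative noise into a deterministic cost is also an old device; see, for example, [4].

The harmonic analysis does not apply directly here, because the relevant operator is truncated at a moving time and contains the unknown Riccati solution. To our knowledge, the counterexample, its critical horizon and the exponential lower bound are new.

Section 2 fixes the definitions, Section 3 states the results, and Section 4 treats particular lag measures. Section 5 lists what remains open. The proofs are in the Appendix.

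## 2 Preliminary

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product in time. For a positive measure, $\|\omega\|$ is its mass. Functions on $[0,T]$ are extended by zero. We assume throughout:

**(A)** The functions $b,\sigma,\varsigma,R$ are deterministic, bounded and Borel, $\xi$ is deterministic and continuous, and $R=R^\top\geqslant\lambda I$ for some $\lambda>0$.

Picard iteration gives a unique state for each control. The state depends continuously on the control in the norm $(\mathbb E\sup_t|x(t)|^2)^{1/2}$.

**Definition 2.1.** A *gain* is a Borel family $K(t,ds)$ of matrix-valued measures on $[0,t]$ whose total variation $|K|(t)$ belongs to $L^2(0,T)$. It is *optimal* if, for every $(\xi,\varsigma)$, there is a deterministic $v\in L^2(0,T;\mathbb R^m)$ such that

$$
u^*(t)=\int_{[0,t]}K(t,ds)\,x^*(s)+v(t),\qquad dt\otimes d\mathbb P\text{-a.e.}\tag{2.1}
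$$

The problem is *closed-loop solvable* if an optimal gain exists.

**Remark 2.2.** Every five-tuple $(K_1,K_2,K_3,K_4,v)$ of [10] gives such a gain once the past control is eliminated by the Volterra resolvent of $K_4$. Definition 2.4 of [10] allows a random $v$ that is independent of the initial data. In Problem (E) such a $v$ must vanish, as one sees by taking zero data. Hence our negative results also hold for that definition.

A finite positive measure $\omega$ on $\mathbb R$ is a *majorant* of an operator $\mathsf T$ on $L^2(0,T)$ if $|\mathsf Tf|\leqslant\omega*|f|$ a.e. for all $f$. We use three elementary facts.

- **(M1)** This inequality is equivalent to a representation $\mathsf Tf(t)=\int k(t,\theta)f(t-\theta)\,\omega(d\theta)$ with $|k|\leqslant1$. Indeed, the functional $g\otimes f\mapsto\langle g,\mathsf Tf\rangle$ on step functions is bounded in $L^1(dt\,\omega(t-ds))$, and duality gives $k$. Thus a splitting of $\omega$ splits $\mathsf T$, and a causal operator with a majorant is given by a gain with $|K|$ bounded.

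- **(M2)** Sums, products and adjoints of operators correspond to sums, convolutions and reflections of majorants. The norm of $\mathsf T$ on any $L^p$ is at most $\|\omega\|$.

- **(M3)** We say that $\mathsf T$ has a *bounded kernel* if it is bounded from $L^1$ to $L^\infty$. A multiple of Lebesgue measure on $[-T,T]$ is then a majorant. The property is preserved by multiplication with operators that have majorants. If $\mathsf T$ is also causal, then $(I-\mathsf T)^{-1}-I$ has a bounded kernel.

**Definition 2.3.** (i) A finite positive measure is *tame* if some convolution power of its continuous (non-atomic) part is absolutely continuous.

(ii) A probability measure $\rho$ on $[0,\delta]$ is *graded* if there is a Borel function $d:\mathbb R\to[0,\infty]$ with $d(0)=d(\delta)=0$ such that, for every $r\in\mathbb R$,

$$
d(r+\theta)=d(r-\theta)=d(r)+1\qquad\text{for }\rho\text{-a.e. }\theta.\tag{2.2}
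$$

By the binomial formula, tame measures are closed under sums, convolutions and reflections. A graded measure has no atoms, since an atom $\theta$ would give $d(0)=d(\theta)+1=2$.

**Proposition 2.4.** *Let $(\mathsf H_s)$ be a family of self-adjoint operators on $L^2(0,T;\mathbb R^m)$ with a common tame majorant and with $\mathsf H_s\geqslant cI$ for a fixed $c>0$. Then the operators $\mathsf H_s^{-1}$ have a common majorant.*

**Proposition 2.5.** *Let $\ell\geqslant2$ be an integer and let $\rho$ be the law of $\delta\sum_{k\geqslant1}X_k\ell^{-k}$, with digits $X_k\in\{0,\dots,\ell-1\}$. Suppose that the digits after some index are i.i.d., with a law that is neither uniform nor a point mass. Then $\rho$ is graded.*

## 3 The closed-loop solvability of Problems (P) and (E)

### 3.1 Problem transformation

The initial histories contribute bounded deterministic terms to the drift, the diffusion and $\mathsf Qx$. After separating these terms, we regard all operators as acting on $L^2(0,T)$. Put

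$$
\mathsf If(t)=\int_0^tf(r)\,dr,\qquad \mathsf S=(I-\mathsf{IA})^{-1},\qquad \mathsf G=\mathsf{SIB}.
$$

Let $\Sigma$ be the diffusion coefficient in (1.1) and $M=\int_0^\cdot\Sigma\,dW$. Then

$$
x=x^0+\mathsf Gu+\mathsf SM,\tag{3.1}
$$

with $x^0$ bounded and deterministic. For a bounded $n\times n$ matrix function $P\geqslant0$, set

$$
\mathsf U=\begin{bmatrix}\mathsf{QG}\\R^{1/2}\\P^{1/2}(\mathsf{CG}+\mathsf D)\end{bmatrix},\qquad
\mathsf V=\begin{bmatrix}\mathsf{QS}\\0\\P^{1/2}\mathsf{CS}\end{bmatrix},\qquad
\mathsf H=\mathsf U^*\mathsf U,\qquad \mathsf N=\mathsf U^*\mathsf V.
$$

Let $\chi_s$ denote both $\mathbf 1_{[s,T]}$ and multiplication by it, and put $\mathsf H_s=\chi_s\mathsf H\chi_s+(I-\chi_s)$. Our Riccati equation is

$$
\eta^\top P(s)\eta=\min_{f=\chi_sf}\|\mathsf Uf+\mathsf V(\chi_s\eta)\|^2,\qquad s\in[0,T],\ \eta\in\mathbb R^n.\tag{3.2}
$$

The minimizer is $\Psi_s\eta=-\mathsf H_s^{-1}\chi_s\mathsf N(\chi_s\eta)$. The function $P$ plays the role of $\mathcal G_1$ in [10].

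**Proposition 3.1.** *Let (A) hold. Iteration of (3.2) from $P=0$ converges to a continuous solution $P$. With this $P$, the unique optimal control of Problem (P) satisfies*

$$
u^*(t)=\bar u(t)+\int_0^t\Psi_s(t)\,dM^*(s),\tag{3.3}
$$

*where $\bar u=-\mathsf H^{-1}\mathsf U^*y$ for a bounded deterministic function $y$ determined by the data.*

**Proposition 3.2.** *Let (A) hold, and suppose that the operators $\mathsf H_s^{-1}$ have a common majorant $\omega$. Then Problem (P) is closed-loop solvable, with $|K|$ and $v$ bounded. In Problem (E), $|K|\leqslant C(1+\|\omega\|)^2$, where $C$ depends only on $q$ and $T$.*

**Theorem 3.3.** *Let (A) hold and let $\rho$ be tame. Then Problem (P) is closed-loop solvable for every $T$, with $|K|$ and $v$ bounded.*

No condition is placed on the measures in $\mathsf A,\mathsf B,\mathsf C,\mathsf Q$. Only the delayed control in the diffusion can cause an obstruction.

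### 3.2 The critical horizon

**Lemma 3.4.** *In Problem (E), $P(s)=p(T-s)$, where $p$ is continuous, independent of $T$, and zero on $(-\infty,0]$. On $[0,\infty)$, the function $p(\tau)-q\tau$ is nondecreasing and $q\tau\leqslant p(\tau)\leqslant q(e^\tau-1)$. If $0\in\operatorname{supp}\rho$, then*

$$
\kappa(\tau)=\sup\Big\{\int_0^\tau p(\tau-t)\,(\rho*f)(t)^2dt:\ f\in L^2(0,\infty),\ \|f\|=1\Big\}
$$

*is continuous and strictly increasing, and $\kappa(T_*)=1$ has a unique root. It satisfies*

$$
\log\Big(1+\frac1q\Big)\leqslant T_*\leqslant\frac2q+\frac{3\delta}2.\tag{3.4}
$$

The following is our main result.

**Theorem 3.5.** *In Problem (E), let $\rho$ be graded with $0\in\operatorname{supp}\rho$, and put $T_c=\max(T_*,\delta)$.*

*(i) If $T<T_c$, the problem is closed-loop solvable. If $T<T_*$, then $|K|$ and $v$ can be taken bounded.*

*(ii) If $T>T_c$, the problem is not closed-loop solvable.*

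*(iii) If $T>T_c$, $\xi\equiv1$ and $\varsigma\equiv0$, then for every $\varepsilon>0$ the optimal control is essentially unbounded, with respect to $dt\otimes d\mathbb P$, on the set*

$$
\Big\{\sup_{s\leqslant t}|x^*(s)-1|<\varepsilon\Big\}.
$$

Part (iii) concerns the optimal pair itself. It excludes every feedback law, whatever its form or memory, that keeps the control bounded while the state stays near $1$. It also gives a gap in cost.

**Corollary 3.6.** *Under the hypotheses of Theorem 3.5(iii), for every continuous $\Theta:[0,\infty)\to[0,\infty)$,*

$$
\inf\Big\{J(u):\ |u(t)|\leqslant\Theta\Big(\sup_{s\leqslant t}|x(s)|\Big)\ \text{a.e.}\Big\}>J(u^*).
$$

**Remark 3.7.** The Riccati solution does not blow up at $T_*$, and the stochastic integral representation (3.3) holds for every $T$. What is lost is the bounded variation of $s\mapsto\Psi_s(t)$. The operator $\mathsf H=I+\mathsf D^*P\mathsf D$ is always invertible on $L^2$. But the terms of its Neumann series are carried by disjoint level sets of $d$, so their alternating signs give no cancellation in total variation.

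### 3.3 The size of the optimal gain

For finitely supported $\rho$, let $\Gamma(\rho)$ be the infimum of $\operatorname{ess\,sup}_t|K|(t)$ over the optimal gains of Problem (E). Let $\Gamma_N$ be the supremum of $\Gamma(\rho)$ over probability measures carried by at most $N$ points of $[0,\delta]$.

**Theorem 3.8.** *(i) There is $C=C(q,T)$ with $\Gamma_N\leqslant C^N$. If $q(e^T-1)<1$, then $\sup_N\Gamma_N<\infty$.*

*(ii) If $q(T-\delta)>1$ and $\beta=[q(T-\delta)]^{-1/2}$, then*

$$
\liminf_{N\to\infty}\frac{\log\Gamma_N}N\geqslant\frac12\log\frac2{1+\beta^2}-\beta\Big(\frac\pi4-\arctan\beta\Big)>0 .\tag{3.5}
$$

*This remains true if the supremum is restricted to equally weighted commensurate lags.*

## 4 Important cases

### 4.1 Case I: Pointwise and distributed delays

A measure without singular continuous part is tame. Theorem 3.3 therefore gives the following.

**Corollary 4.1.** *Under (A), Problem (P) is closed-loop solvable if $\rho$ is the sum of countably many point masses and an integrable density. In particular, for bounded deterministic data, the model of [10] remains closed-loop solvable in the sense of Definition 2.1 when its pointwise and distributed control delays are also placed in the diffusion.*

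### 4.2 Case II: Bernoulli delays

For $\alpha\in[0,1]$, let $\rho_\alpha$ be the law of $\delta\sum_{k\geqslant1}X_k2^{-k}$, with i.i.d. binary digits satisfying $\mathbb P(X_k=1)=\alpha$. The values $\alpha=0,\frac12,1$ give no delay, the uniformly distributed delay and the pointwise delay $\delta$. Proposition 2.5 and Theorems 3.3 and 3.5 yield:

**Corollary 4.2.** *Problem (E) with $\rho=\rho_\alpha$ is closed-loop solvable on every horizon if and only if $\alpha\in\{0,\frac12,1\}$. For every other $\alpha$, it is not closed-loop solvable when $T>2/q+3\delta/2$.*

For example, take $q=\delta=1$ and $T=4$. Feedback then fails for arbitrarily small $\alpha>0$, although $\alpha=0$ is the model of [10].

### 4.3 Case III: Cantor delays

For $r\in(0,\frac12)$, the Cantor measure of ratio $r$ is the law of $\delta(1-r)\sum_{k\geqslant0}X_kr^k$, with independent fair digits $X_k\in\{0,1\}$. By the Erdős–Kahane theorem (see [12]), its Fourier transform decays like a negative power of the frequency for all $r$ outside a set of Hausdorff dimension zero. For such $r$, a high convolution power has an $L^2$ density, so the measure is tame. For $r=1/\ell$, Proposition 2.5 applies with the digits $0$ and $\ell-1$.

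**Corollary 4.3.** *For almost every ratio $r$, Problem (E) with the Cantor measure is closed-loop solvable on every horizon. For $r=\frac13,\frac14,\frac15,\dots$, it is not closed-loop solvable when $T>2/q+3\delta/2$.*

### 4.4 Case IV: Generic delays

**Corollary 4.4.** *Let $T>2/q+3\delta/2$, $\xi\equiv1$ and $\varsigma\equiv0$. The conclusion of Theorem 3.5(iii) holds for a dense $G_\delta$ set of probability measures on $[0,\delta]$, in the topology of weak convergence.*

## 5 Concluding remarks

For bounded deterministic data, the closed-loop theory of [10] extends to all tame lag measures. It does not extend to all lag measures, even for scalar time-invariant systems. For pointwise lags it admits no gain bound independent of their number.

Three points are not settled here. Theorem 3.5 leaves out the single horizon $T=T_c$. Some measures are neither tame nor graded. The upper and lower exponential rates in Theorem 3.8 do not match.

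## Appendix

### The proof of Proposition 2.4

We use the Bochner–Phillips theorem [1] in the following form. Let $G$ be a discrete abelian group and $\mathcal B$ a unital Banach algebra. Then $(a_g)\in\ell^1(G;\mathcal B)$ is invertible under convolution if $\sum_g\zeta(g)a_g$ is invertible in $\mathcal B$ for every character $\zeta$ of $G$.

Split the majorant into its atomic part and its continuous part $\omega_c$. By (M1), $\mathsf H_s=\mathsf H_s^a+\mathsf H_s^c$, where $\mathsf H_s^a=\sum_\theta\mathsf H_{s,\theta}$ is a sum of weighted shifts and $\sum_\theta\sup_s\|\mathsf H_{s,\theta}\|<\infty$. Complexify, and let $\mathsf E_y$ be multiplication by $e^{iyt}$. Then $\mathsf E_y\mathsf H_{s,\theta}\mathsf E_{-y}=e^{iy\theta}\mathsf H_{s,\theta}$.

**Step 1: The atomic part.** The Fourier transform of $\omega_c$ vanishes at infinity, because a power of it does. The same holds for $\phi\,\omega_c$ with $\phi$ bounded, since trigonometric polynomials are dense in $L^1(\omega_c)$. Hence $\mathsf E_y\mathsf H_s^c\mathsf E_{-y}\to0$ weakly as $y\to\infty$.

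By Dirichlet's approximation theorem, there are $y_k\to\infty$ with $e^{iy_k\theta}\to1$ at every atom. Thus $\mathsf H_s^a$ is the weak limit of $\mathsf E_{y_k}\mathsf H_s\mathsf E_{-y_k}$, and $\mathsf H_s^a\geqslant cI$. Consequently $\sum_\theta e^{iy\theta}\mathsf H_{s,\theta}\geqslant cI$ for all $y$. By Kronecker's theorem, the same holds with any character of the discrete group $\mathbb R$ in place of $e^{iy\theta}$.

Apply the Bochner–Phillips theorem in the algebra of bounded operator families indexed by $s$. It gives

$$
\mathsf E_y(\mathsf H_s^a)^{-1}\mathsf E_{-y}=\sum_\theta e^{iy\theta}\mathsf X_{s,\theta},\qquad\sum_\theta\sup_s\|\mathsf X_{s,\theta}\|<\infty .
$$

Uniqueness of the coefficients gives $\mathsf E_y\mathsf X_{s,\theta}\mathsf E_{-y}=e^{iy\theta}\mathsf X_{s,\theta}$. So $\mathsf X_{s,\theta}$, composed with the opposite shift, commutes with all $\mathsf E_y$ and is a multiplication operator. Hence $\omega_1=\sum_\theta\sup_s\|\mathsf X_{s,\theta}\|\,\boldsymbol\delta_\theta$ is a common majorant of $(\mathsf H_s^a)^{-1}$.

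**Step 2: The continuous part.** We drop the index $s$; all bounds are uniform in it. The operator $\mathsf L=(\mathsf H^a)^{-1}\mathsf H^c$ has the majorant $\omega_1*\omega_c$, whose $k$-th power is absolutely continuous for some $k$. Truncating its density gives $(-\mathsf L)^k=\mathsf Z+\mathsf F$, where $\mathsf Z$ has a majorant of mass at most $\frac12$ and $\mathsf F$ has a bounded kernel.

The operators $\mathsf W=(I-\mathsf Z)^{-1}$ and $\mathsf Y=\sum_{j<k}(-\mathsf L)^j$ have common majorants. The operator $\mathsf X=(I+\mathsf L)^{-1}=\mathsf H^{-1}\mathsf H^a$ is bounded on $L^2$ and satisfies

$$
\mathsf X=\mathsf Y+(\mathsf Z+\mathsf F)\mathsf X=\mathsf Y+\mathsf X(\mathsf Z+\mathsf F).
$$

It follows that

$$
\mathsf X=\mathsf{WY}+\mathsf{WFYW}+\mathsf W(\mathsf{FXF})\mathsf W.
$$

Since $\mathsf{FXF}$ maps $L^1$ boundedly into $L^\infty$, the operators $\mathsf X$ have a common majorant. So do the operators $\mathsf H^{-1}=\mathsf X(\mathsf H^a)^{-1}$. ∎

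### The proof of Proposition 2.5

By scaling, let $\delta=1$. Suppose that the digits after $k_0$ are i.i.d. The law of $\sum_{k\geqslant1}X_{k_0+k}\ell^{-k}$ is non-atomic and is not Lebesgue measure. Hence, at some integer $j\neq0$, it has a Fourier coefficient $c$ with $0<|c|<1$.

Put $e_k(r)=\exp(2\pi ij\ell^kr)$ and $\theta=\sum_kX_k\ell^{-k}$. For $k\geqslant k_0$, the variable $e_k(\theta)$ depends only on the digits after $k$ and has mean $c$. For $k'>k$, it is within $2\pi|j|\ell^{k-k'}$ of a function of $X_{k+1},\dots,X_{k'}$, and that function is independent of $e_{k'}(\theta)$. So the covariances decay geometrically.

For each fixed $r$, the average $n^{-1}\sum_{k<n}e_k(r)[e_k(\theta)-c]$ therefore has second moment $O(1/n)$. It tends to zero almost surely along the squares. Since its terms are bounded, it does so along all $n$. The same holds with $-\theta$ and $\bar c$. Thus

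$$
h(r)=\limsup_{n\to\infty}\Big|\frac1n\sum_{k<n}e_k(r)\Big|
$$

satisfies $h(r\pm\theta)=|c|h(r)$ almost surely, and $h(0)=h(1)=1$. Take $d=\log h/\log|c|$. ∎

### The proof of Proposition 3.1

**Step 1: The Riccati equation.** We have $\mathsf H_s\geqslant\min(\lambda,1)I$, and $\chi_s$ is strongly continuous in $s$. Hence, for any bounded $P\geqslant0$, the map $s\mapsto\Psi_s$ is continuous into $L^2$, and the right side of (3.2) is continuous in $s$. That side is also increasing in $P$, so the iterates $P_k$ increase.

Taking $f=0$ gives $|P_{k+1}(s)|\leqslant C+C\int_s^T|P_k|$. So the iterates are uniformly bounded and converge pointwise. The associated operators $\mathsf U,\mathsf V,\mathsf H_s^{-1}$ converge strongly, and the limit solves (3.2).

**Step 2: Completion of squares.** By (3.1), there is a bounded deterministic $y$ such that

$$
J(u)+\mathbb E\int_0^T\Sigma^\top P\Sigma\,ds=\mathbb E\|\mathsf Uu+\mathsf VM+y\|^2 .
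$$

Martingale representation gives $u=\mathbb Eu+\int_0^T\varphi_s\,dW(s)$ in $L^2(0,T)$, with $\varphi_s=\chi_s\varphi_s$. Likewise $M=\int_0^T\chi_s\Sigma(s)\,dW(s)$. By (3.2),

$$
\|\mathsf U\varphi_s+\mathsf V(\chi_s\Sigma(s))\|^2=\Sigma(s)^\top P(s)\Sigma(s)+\|\mathsf U(\varphi_s-\Psi_s\Sigma(s))\|^2 .
$$

The Itô isometry now gives

$$
J(u)=\|\mathsf U\,\mathbb Eu+y\|^2+\mathbb E\int_0^T\|\mathsf U(\varphi_s-\Psi_s\Sigma(s))\|^2ds .
$$

Every control satisfying (3.3) is therefore optimal.

**Step 3: Existence.** Substituting (3.1) and (3.3) into the diffusion coefficient gives

$$
\Sigma(t)=\bar\Sigma(t)+\int_0^tk_s(t)\Sigma(s)\,dW(s),\qquad k_s=(\mathsf{CG}+\mathsf D)\Psi_s+\mathsf{CS}\chi_s,
$$

with deterministic $\bar\Sigma\in L^2$. The family $(k_s)$ is compact in $L^2$, so

$$
\sup_s\int_s^Te^{-c(t-s)}|k_s(t)|^2dt\to0\qquad\text{as }c\to\infty .
$$

For large $c$, the equation is therefore a contraction in the norm $(\mathbb E\int e^{-ct}|\Sigma|^2dt)^{1/2}$. Its solution defines a pair satisfying (1.1) and (3.3). Uniqueness follows from strict convexity of $J$. ∎

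### The proof of Proposition 3.2

For $s<s'$, the equations defining $\Psi_s$ and $\Psi_{s'}$ give

$$
\mathsf H_s(\Psi_s-\Psi_{s'})=-\chi_s\mathsf N\mathbf 1_{[s,s')}-\mathbf 1_{[s,s')}\big(\mathsf N\chi_{s'}+\mathsf H\Psi_{s'}\big).
$$

Let $\omega_N$ and $\omega_H$ be majorants of $\mathsf N$ and $\mathsf H$. Then $|\Psi_{s'}|\leqslant\|\omega\|\|\omega_N\|$, so the last bracket is bounded by $c=\|\omega_N\|(1+\|\omega_H\|\|\omega\|)$. Therefore

$$
|\Psi_s-\Psi_{s'}|\leqslant\omega'*\mathbf 1_{[s,s')},\qquad\omega'=\omega*(\omega_N+c\boldsymbol\delta_0).
$$

Define $\mathsf K$ on step functions by $\mathsf K(\chi_s\eta)=\Psi_s\eta$. It extends to a causal operator with majorant $\omega'$, and (3.3) reads $u^*=\bar u+\mathsf KM^*$. Eliminating $M^*$ by (3.1) gives

$$
u^*=(I+\mathsf{KIB})^{-1}\big[\bar u+\mathsf K(I-\mathsf{IA})(x^*-x^0)\big].
$$

By (M1)–(M3), this has the form (2.1), with a bounded gain that is independent of the initial data. Since $\mathsf H^{-1}=\mathsf H_0^{-1}$ has a majorant, $\bar u$ and $v$ are bounded.

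In Problem (E) the gain is $\mathsf K$ itself. There one can take $\|\omega_N\|\leqslant\sup P$ and $\|\omega_H\|\leqslant1+\sup P$. Lemma 3.4, whose proof does not use this proposition, bounds $\sup P$. ∎

### The proof of Theorem 3.3

The operator $\mathsf G$ has a bounded kernel. Hence so does $\mathsf H-R-\mathsf D^*P\mathsf D$. With $\check\rho$ the reflection of $\rho$, the operators $\mathsf H_s$ have the common tame majorant

$$
C\big(\boldsymbol\delta_0+\check\rho*\rho+\mathbf 1_{[-T,T]}\,d\theta\big).
$$

Apply Propositions 2.4 and 3.2. ∎

### The proof of Lemma 3.4

In Problem (E), $\mathsf G=0$ and $\mathsf S=I$. After a shift of time, the iteration of (3.2) becomes

$$
p_{k+1}(\tau)=q\tau+\min_{f\in L^2(0,\infty)}\int_0^\infty\Big[p_k(\tau-t)\big(\mathbf 1_{\{t\geqslant\delta\}}+(\rho*f)(t)\big)^2+f(t)^2\Big]dt
$$

for $\tau\geqslant0$, with $p_k=0$ on $(-\infty,0]$. By induction, the minimum is nondecreasing in $\tau$. Taking $f=0$ gives $p_k(\tau)\leqslant q(e^\tau-1)$, again by induction. Together with Proposition 3.1, this proves the claims about $p$.

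Continuity of $\kappa$ follows from that of $p$. If $0\in\operatorname{supp}\rho$, then $\kappa(\tau)>0$ for $\tau>0$. For $\tau'>\tau>0$ and $t\geqslant0$,

$$
p(\tau'-t)\geqslant\Big[1+\frac{q(\tau'-\tau)}{p(\tau)}\Big]p(\tau-t),
$$

so $\kappa$ is strictly increasing. Finally, $\kappa\leqslant p$, and testing with $f=(2\delta)^{-1/2}\mathbf 1_{[0,2\delta]}$ gives $\kappa(\tau)\geqslant\frac q2(\tau-\frac32\delta)$. This proves (3.4). ∎

### Auxiliary results for Problem (E)

Put $P(t)=p(T-t)$ for all real $t$, and define

$$
(\mathcal Lf)(t)=\iint P(t+\theta)\,f(t+\theta-\theta')\,\rho(d\theta)\rho(d\theta'),\qquad\mathcal L_a=\mathbf 1_{(a,T)}\,\mathcal L\,\mathbf 1_{(a,T)}.
$$

The operator $\mathcal L$ is symmetric and preserves nonnegative functions. Also $\langle f,\mathcal Lf\rangle=\int P\,(\rho*f)^2dt$. Thus $\mathcal L_a\geqslant0$, $\|\mathcal L_a\|=\kappa(T-a)$, and $\mathsf H_s=I+\mathcal L_s$.

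Let $\psi(t,s)$ be a jointly measurable version of $\Psi_s(t)$, equal to zero unless $s\leqslant t\leqslant T$. On functions of $(t,s)$, the operator $\mathcal L$ acts in $t$. Proposition 3.1 and the definition of $\Psi_s$ give

$$
u^*(t)=\bar u(t)+\int_0^t\psi(t,s)\,dx^*(s),\tag{A.1}
$$

$$
\psi+\mathcal L\psi=-g\quad\text{a.e. on }\{t>s\},\qquad g(t,s)=\int P(t+\theta)\mathbf 1_{\{t+\theta>s+\delta\}}\,\rho(d\theta).\tag{A.2}
$$

In the next three lemmas, $T>\delta$ and $0<a\leqslant\min(\delta,T-\delta)$. We write $\mu=\partial_s\psi$ for the distributional derivative on $\mathbb R\times(0,a)$, and

$$
O=\{(t,s):0<s<a,\ t>s\}.
$$

Define a positive measure $\gamma$ by

$$
\int f\,d\gamma=\int_0^aP(s+\delta)\int f(s+\delta-\theta,s)\,\rho(d\theta)\,ds .
$$

**Lemma A.1.** *If $\mu$ is a finite measure, then every bounded Borel $f$ vanishing outside $O$ satisfies*

$$
\int(f+\mathcal Lf)\,d\mu=\int f\,d\gamma.\tag{A.3}
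$$

*Proof.* Let $f\in C_c^\infty(O)$. Then $\mathcal Lf$ and $\partial_s\mathcal Lf=\mathcal L\partial_sf$ are continuous, with compact support in $\mathbb R\times(0,a)$. By the symmetry of $\mathcal L$ and (A.2), the left side of (A.3) equals

$$
-\iint(\psi+\mathcal L\psi)\,\partial_sf\,dt\,ds=\iint g\,\partial_sf\,dt\,ds=\iint P(t+\theta)f(t,t+\theta-\delta)\,dt\,\rho(d\theta).
$$

The last expression is $\int f\,d\gamma$. Both sides of (A.3) define finite measures on $O$, so the identity extends to bounded Borel functions. ∎

**Lemma A.2.** *If $K$ is an optimal gain, then $\mu=-K(t,ds)\,dt$ on $\mathbb R\times(0,a)$. In particular, $\mu$ is finite.*

*Proof.* Integration by parts gives

$$
\int_{[0,t]}K(t,ds)x^*(s)=K(t,[0,t])\xi(0)+\int_0^tK(t,[s,t])\,dx^*(s).
$$

Let $Z$ be the set of $s\in(0,\delta)$ for which $\int_s^T|\psi(t,s)-K(t,[s,t])|^2dt>0$. Compare (2.1) with (A.1) and use the Itô isometry. This shows that $\Sigma^*(s)=0$ almost surely for a.e. $s\in Z$, whatever the initial data.

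Take $\varsigma=0$ and $\xi(0)=0$, and put $f=\xi(\cdot-\delta)\mathbf 1_{(0,\delta)}$. Then $\mathbb E\Sigma^*=f+\mathsf D\bar u$ and $\bar u=-\mathsf D^*P\,\mathbb E\Sigma^*$. Hence $\mathbb E\Sigma^*=(I+\mathsf{DD}^*P)^{-1}f$. This inverse exists because $I+\mathsf D^*P\mathsf D$ is invertible.

Such functions $f$ are dense in $L^2(0,\delta)$, so $r=(I+\mathsf{DD}^*P)^{-1}\mathbf 1_Z$ vanishes on $Z$. Then

$$
0=\langle Pr,\mathbf 1_Z\rangle=\langle Pr,r\rangle+\|\mathsf D^*Pr\|^2 .
$$

Since $P>0$ on $[0,T)$, we get $r=0$, and $Z$ is null. Differentiating $\psi(t,s)=K(t,[s,t])$ in $s$ proves the lemma. ∎

**Lemma A.3.** *If $\rho$ is graded, $0\in\operatorname{supp}\rho$ and $T>T_c$, then $\mu$ is not a finite measure, however small $a$ is.*

*Proof.* Suppose that $\mu$ is finite. Since $\|\mathcal L_0\|>1$ and $\mathcal L$ preserves nonnegative functions, there is $\phi\in C_c(0,T)$ with $0\leqslant\phi\leqslant1$ and $\langle\phi,\mathcal L\phi\rangle>\|\phi\|^2$. Decrease $a$ so that $\operatorname{supp}\phi\subset(a,T)$.

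**Step 1: The mass of each odd level.** Let

$$
E_j=\{(t,s):d(t-s)=2j+1\}\quad(j\geqslant0),\qquad E_{-1}=\varnothing .
$$

Applying (2.2) twice gives, at every point,

$$
\mathcal L(\mathbf 1_{E_j}f)=\mathbf 1_{E_{j-1}}\mathcal Lf .
$$

The measure $\gamma$ is carried by $E_0$, because $d(\delta-\theta)=1$ for $\rho$-a.e. $\theta$. The measure $\mu$ is carried by $O$ together with the diagonal, and the diagonal meets no $E_j$. So (A.3), applied to $\mathbf 1_{E_j}f$ with $f$ bounded and vanishing outside $O$, gives

$$
\int_{E_0}f\,d\mu=\int f\,d\gamma,\qquad\int_{E_j}f\,d\mu=-\int_{E_{j-1}}\mathbf 1_O\,\mathcal Lf\,d\mu\quad(j\geqslant1).
$$

By induction, $\mu(E_j)=(-1)^j\int(\mathbf 1_O\mathcal L)^j\mathbf 1_O\,d\gamma$. Since $\mathbf 1_O(t,s)\geqslant\mathbf 1_{(a,T)}(t)$ for $0<s<a$, we obtain

$$
|\mu(E_j)|\geqslant\langle w,\mathcal L_a^j\mathbf 1_{(a,T)}\rangle,\tag{A.4}
$$

where

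$$
w(t)=\mathbf 1_{(a,T)}(t)\int(P\mathbf 1_{(\delta,\delta+a)})(t+\theta)\,\rho(d\theta).
$$

**Step 2: Irreducibility.** The functions $\mathcal L_a^iw$ are nonnegative, and lower semicontinuous by Fatou's lemma. So the set $U\subset(a,T)$ on which at least one of them is positive is open. It contains $(\delta,\delta+a)$, because $0\in\operatorname{supp}\rho$.

A point $t\in(a,T)$ belongs to $U$ whenever $t+\theta<T$ and $t+\theta-\theta'\in U$ for some $\theta,\theta'\in\operatorname{supp}\rho$. As $\rho$ has no atoms, its support contains arbitrarily small positive numbers. Take one of $\theta,\theta'$ to be zero and the other small and positive. This shows that no component of $U$ has an endpoint in $(a,T)$. Thus $U=(a,T)$. By compactness, there are $k$ and $c>0$ with

$$
\sum_{i\leqslant k}\mathcal L_a^iw\geqslant c\phi .
$$

**Step 3: Divergence.** Jensen's inequality for the spectral measure of $\mathcal L_a\geqslant0$ gives $\langle\phi,\mathcal L_a^j\phi\rangle\geqslant\|\phi\|^2$ for every $j$. By (A.4) and Step 2,

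$$
\sum_{i\leqslant k}|\mu(E_{i+j})|\geqslant c\langle\phi,\mathcal L_a^j\mathbf 1_{(a,T)}\rangle\geqslant c\langle\phi,\mathcal L_a^j\phi\rangle\geqslant c\|\phi\|^2 .
$$

But the sets $E_j$ are disjoint and $\mu$ is finite, so the left side tends to zero as $j\to\infty$. This is a contradiction. ∎

### The proof of Theorem 3.5

**(i)** If $T\leqslant\delta$, then $g=0$, so $\psi=0$ and $K=0$ is optimal.

Let $T<T_*$, and choose $\varepsilon>0$ with $\kappa(T+\varepsilon)<1$. For $j\geqslant1$ and $\boldsymbol\theta=(\theta_1,\theta_1',\dots,\theta_j,\theta_j')$, put $S_i=\sum_{k\leqslant i}(\theta_k-\theta_k')$ and

$$
w_s(t,\boldsymbol\theta)=\prod_{i=0}^j\mathbf 1_{(s,T)}(t+S_i)\prod_{i=1}^jP(t+S_{i-1}+\theta_i).
$$

Then $\mathcal L_s^jf(t)=\int w_s(t,\boldsymbol\theta)f(t+S_j)\,d\rho^{\otimes2j}$. Since $P$ is nonincreasing, $w_s(t,\boldsymbol\theta)\leqslant w_{-\varepsilon}(t',\boldsymbol\theta)$ for $s\geqslant0$ and $t'\in[t-\varepsilon,t]$. Hence

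$$
w_s(t,\boldsymbol\theta)\leqslant\bar w(\boldsymbol\theta):=\frac1\varepsilon\int_{\mathbb R}w_{-\varepsilon}(t',\boldsymbol\theta)\,dt' .
$$

The image of $\bar w\,\rho^{\otimes2j}$ under $-S_j$ is therefore a majorant of $\mathcal L_s^j$ for all $s\geqslant0$. Its mass is

$$
\frac1\varepsilon\big\langle\mathbf 1_{(-\varepsilon,T)},\mathcal L_{-\varepsilon}^j\mathbf 1_{(-\varepsilon,T)}\big\rangle\leqslant\frac{T+\varepsilon}\varepsilon\,\kappa(T+\varepsilon)^j .
$$

These masses are summable. So the operators $\mathsf H_s^{-1}=\sum_j(-\mathcal L_s)^j$ have a common majorant, and Proposition 3.2 applies.

**(ii)** Combine Lemmas A.2 and A.3.

**(iii)** We may assume $\varepsilon\leqslant1$. Let $\tau=T\wedge\inf\{t:|x^*(t)-1|\geqslant\varepsilon\}$, and suppose that $|u^*|\leqslant L$ a.e. on $\{t<\tau\}$. Since $\rho$ has no atoms, we can choose $0<a\leqslant\min(\delta,T-\delta)$ with $L\rho([0,a])\leqslant\frac12$. By (1.3), almost everywhere,

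$$
|\Sigma^*|\leqslant2+L\ \text{ on }\{t<\tau\},\qquad\Sigma^*\geqslant\tfrac12\ \text{ on }\{t<a\wedge\tau\}.
$$

Let $h\in C_c^1(0,a)$ with $|h|\leqslant\varepsilon/2$. The process $\vartheta=\mathbf 1_{[0,a\wedge\tau)}\,h'/\Sigma^*$ is bounded. By Girsanov's theorem, $W^h=W-\int_0^\cdot\vartheta\,ds$ is a Brownian motion under a probability $\mathbb Q$ equivalent to $\mathbb P$. Moreover,

$$
x^*(t\wedge\tau)=1+h(t\wedge\tau)+Y(t),\qquad Y(t)=\int_0^{t\wedge\tau}\Sigma^*\,dW^h .
$$

The martingale $Y$ is a time-changed Brownian motion, and its clock is at most $(2+L)^2T$. Hence $\mathbb Q(\sup_t|Y(t)|<\varepsilon/2)\geqslant c_0$, with $c_0>0$ independent of $h$. On this event $\tau=T$.

Fix $t$ outside a null set, which does not depend on $h$. By (A.1), almost surely on $\{\tau=T\}$,

$$
\Big|\bar u(t)+\int_0^a\psi(t,s)h'(s)\,ds+\int_0^t\psi(t,s)\,dY(s)\Big|\leqslant L .
$$

By Chebyshev's inequality, the stochastic integral exceeds $(2+L)\sqrt{2/c_0}\,\|\psi(t,\cdot)\|$ in modulus with $\mathbb Q$-probability at most $c_0/2$. The other two terms are deterministic. Therefore

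$$
\Big|\int_0^a\psi(t,s)h'(s)\,ds\Big|\leqslant L+|\bar u(t)|+(2+L)\sqrt{2/c_0}\,\|\psi(t,\cdot)\| .
$$

The right side is integrable in $t$ and independent of $h$. By homogeneity, $|\iint\psi\,\partial_sf|\leqslant C\sup|f|$ for all $f\in C_c^\infty(\mathbb R\times(0,a))$. So $\mu$ is a finite measure, contrary to Lemma A.3. ∎

### The proof of Corollary 3.6

Since $J$ is quadratic and $R=1$, we have $J(u)-J(u^*)\geqslant\mathbb E\|u-u^*\|^2$. Suppose that the infimum equals $J(u^*)$. Along a subsequence of a minimizing sequence, the controls then converge a.e. to $u^*$, and the states converge uniformly to $x^*$ almost surely. So the optimal pair satisfies the constraint, contrary to Theorem 3.5(iii). ∎

### The proof of Theorem 3.8

**(i)** Let $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$ list the lags. Put $\Lambda=1+q(e^T-1)$, $r=1-1/\Lambda$ and $\mathsf T_s=I-\mathsf H_s/\Lambda$. Then $\|\mathsf T_s\|\leqslant r$ and $\mathsf H_s^{-1}=\Lambda^{-1}\sum_j\mathsf T_s^j$.

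The operator $\mathsf T_s^j$ is a sum of weighted shifts by $k\cdot\boldsymbol\theta$, where $k\in\mathbb Z^N$ and $|k|_1\leqslant2j$. Its part with a given shift $\vartheta$ is the mean over $y\in\mathbb R$ of $e^{-iy\vartheta}\mathsf E_y\mathsf T_s^j\mathsf E_{-y}$, so that weight is bounded by $r^j$. Hence the operators $\mathsf H_s^{-1}$ have a common majorant of mass at most

$$
\sum_{k\in\mathbb Z^N}r^{|k|_1/2}=\Big(\frac{1+\sqrt r}{1-\sqrt r}\Big)^N .
$$

If $\Lambda<2$, the series $\sum_j(-\mathcal L_s)^j$ gives one of mass at most $1/(2-\Lambda)$. Proposition 3.2 proves both claims.

**(ii)** Since $\Gamma_N$ is nondecreasing, we may take $N$ even. For integers $\ell\geqslant2$, let $\rho^{(\ell)}$ give mass $1/N$ to each of the lags $\theta_i=\delta\ell^{-i}$, $1\leqslant i\leqslant N$. Put $\Gamma=\sup_\ell\Gamma(\rho^{(\ell)})\leqslant\Gamma_N$.

**Step 1: Freezing the Riccati solution.** The solutions $P^{(\ell)}$ are nonincreasing and uniformly bounded on $[0,T]$. By Helly's theorem, a subsequence converges pointwise. Take $a=\min(\delta,T-\delta)$. Let $t_1\in(\delta,\delta+a)$ be a continuity point of the limit, and let $\bar P\geqslant q(T-t_1)$ be its value there. Given $\varepsilon>0$, monotonicity gives a neighbourhood of $t_1$ on which $|P^{(\ell)}-\bar P|\leqslant\varepsilon$ for all large $\ell$ in the subsequence. Choose a compact interval $H\subset(0,a)$ of positive length with $H+\delta$ in the interior of this neighbourhood.

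On $\mathbb Z^N$, define $\mathcal D\phi(k)=N^{-1}\sum_i\phi(k-\mathbf e_i)$, and let $\phi$ be real and finitely supported. On any fixed finite set, the map $k\mapsto k\cdot\boldsymbol\theta$ is injective for large $\ell$ and tends to zero. For large $\ell$ we can therefore define

$$
f(s+\delta+k\cdot\boldsymbol\theta,\,s)=\phi(k)\qquad(s\in H,\ k\in\operatorname{supp}\phi),
$$

with $f=0$ elsewhere. This function vanishes outside $O$, and

$$
\sup|f+\mathcal Lf|\leqslant\|(I+\bar P\mathcal D^*\mathcal D)\phi\|_\infty+\varepsilon\|\phi\|_\infty,\qquad\int f\,d\gamma=\mathcal D\phi(0)\int_HP^{(\ell)}(s+\delta)\,ds .
$$

The function $f+\mathcal Lf$ vanishes unless $t$ lies in an interval of length $|H|+o(1)$. By Lemma A.2, the corresponding strip has $|\mu|$-mass at most $\Gamma(|H|+o(1))$. Apply (A.3), let $\ell\to\infty$, divide by $|H|$, and let $\varepsilon\to0$. This gives

$$
\bar P\,|\mathcal D\phi(0)|\leqslant\Gamma\,\|(I+\bar P\mathcal D^*\mathcal D)\phi\|_\infty .\tag{A.5}
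$$

By density, (A.5) holds for every $\phi$ vanishing at infinity.

**Step 2: A Fourier norm.** By the classical Wiener lemma, $(I+\bar P\mathcal D^*\mathcal D)^{-1}$ is convolution with a summable sequence. So (A.5) says that the kernel $(c_k)$ of $\bar P\mathcal D(I+\bar P\mathcal D^*\mathcal D)^{-1}$ satisfies $\sum_k|c_k|\leqslant\Gamma$. With $\beta_1=\bar P^{-1/2}$, its symbol on the torus is

$$
\sum_kc_kz^k=\frac w{\beta_1^2+|w|^2},\qquad w=\frac{z_1+\dots+z_N}N .
$$

Reduce the exponents modulo $2$. This gives a multilinear polynomial $\Phi$ whose coefficients have absolute sum at most $\Gamma$. On $\{-1,1\}^N$ it equals

$$
\frac w{\beta_1^2+w^2}=N\int_0^\infty e^{-N\beta_1y}\sin\Big(y\sum_jz_j\Big)dy .
$$

A multilinear polynomial is determined by its values on $\{-1,1\}^N$. Hence, for all complex $z$,

$$
\Phi(z)=\frac N{2i}\int_0^\infty e^{-N\beta_1y}\Big[\prod_j(\cos y+iz_j\sin y)-\prod_j(\cos y-iz_j\sin y)\Big]dy .
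$$

**Step 3: Evaluation at $z=(i,\dots,i)$.** We obtain

$$
\Gamma\geqslant\frac N2\Big|\int_0^\infty e^{-N\beta_1y}\big[(1+\sin2y)^{N/2}-(1-\sin2y)^{N/2}\big]dy\Big| .
$$

The bracket is nonnegative on $[0,\pi/2]$ and changes sign under $y\mapsto y+\pi/2$. So the integral is its part over $[0,\pi/2]$ divided by $1+e^{-N\beta_1\pi/2}\leqslant2$. Use $\beta_1\leqslant[q(T-t_1)]^{-1/2}$ and let $t_1\downarrow\delta$. This yields

$$
\Gamma\geqslant\frac N4\int_0^{\pi/2}e^{-N\beta y}\big[(\cos y+\sin y)^N-1\big]dy .
$$

The function $\log(\cos y+\sin y)-\beta y$ vanishes at $0$, where its derivative is $1-\beta>0$. Its maximum is attained at $y=\pi/4-\arctan\beta$ and equals the constant in (3.5). Laplace's method completes the proof. ∎

### The proof of Corollary 4.4

The state has the form $x=x^\circ+\mathsf{JD}u$, where $x^\circ$ is the uncontrolled state and $\mathsf J$ is a bounded operator independent of $\rho$. With adjoints taken in $L^2_{\mathbb F}$,

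$$
u^*=-q\,(I+q\,\mathsf D^*\mathsf J^*\mathsf{JD})^{-1}\mathsf D^*\mathsf J^*x^\circ .
$$

By Plancherel's theorem, weak convergence of $\rho$ gives strong convergence of $\mathsf D$ and $\mathsf D^*$. Hence $u^*$ depends continuously on $\rho$ in $L^2_{\mathbb F}$, and so does $x^*$ in the mean-square supremum norm.

For each integer $L\geqslant1$, let $\mathcal F_L$ be the set of $\rho$ for which $|u^*|\leqslant L$ a.e. on $\{\sup_{s\leqslant t}|x^*(s)-1|<1/L\}$. Passing to a.e. convergent subsequences shows that $\mathcal F_L$ is closed. By Theorem 3.5 and (3.4), it contains no graded measure with $0$ in its support.

Such graded measures are dense. Indeed, prescribe the joint law of the first $k$ binary digits, giving positive mass to the zero word. Take the later digits i.i.d., biased and independent of the first $k$, and apply Proposition 2.5. So the complement of $\bigcup_L\mathcal F_L$ is a dense $G_\delta$ set. ∎
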